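# Subdifferential Calculus With Prescribed Failure

Claude

*Autonomous unpublished manuscript*

In a separable Banach space we determine all the triples of nonempty sets which are the subdifferentials, at one point, of two closed convex functions and of their sum. We solve the same problem for composition with an operator between separable Banach spaces, when the range is closed or the outer subdifferential is bounded. We also show that a nonzero Banach space has an infinite dimensional separable quotient if and only if every totally balanced finite family of nonempty weak\* compact convex sets consists of the subdifferentials, at one point, of the partial sums of closed convex functions.

&nbsp;

For closed proper convex functions $f_1,f_2,g$ and a continuous linear operator $A$, the inclusions

$$\partial f_1(x_0)+\partial f_2(x_0)\subset\partial(f_1+f_2)(x_0),\tag{0.1}$$

$$A^T(\partial g(Ax_0))\subset\partial(g\circ A)(x_0)\tag{0.2}$$

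may be strict. Penot [11, Theorems 2.2 and 2.3] recovers the right-hand sides as limits built from subgradients at nearby points; related formulas are in [8], [16]. He deduces that (0.1) is an equality when $f_1$ is subdifferentially compact at $x_0$ and the asymptotic subdifferentials satisfy

$$\partial_\infty f_1(x_0)\cap(-\partial_\infty f_2(x_0))=\{0\}\tag{0.3}$$

([11, Corollary 2.14]). How much of this survives if one may only use the subdifferentials at $x_0$? One could hope for an outer estimate of $\partial(f_1+f_2)(x_0)$, or for a strengthening of (0.3) which would make compactness superfluous.

We answer by finding the sets which can occur. When the sets are nonempty and the space is separable, (0.1) is the only constraint, unless the barrier cone of the right-hand side is finite dimensional. In that case there is a further constraint, a Minkowski decomposition, which we describe exactly (Theorem 2.5). This yields the weakest qualification condition which can be expressed through the two subdifferentials (Corollary 2.7). With more than two terms the constraint (0.1) becomes the balancedness condition of cooperative game theory. For bounded sets we identify the Banach spaces in which it is the only one (Theorem 2.9).

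Examples of strict inclusion are classical. The closest ones are those of Borwein and Zhu [5], who show, mostly with convex data, that the main rules of limiting subdifferential calculus fail in infinite dimensions without additional assumptions. Closedness conditions such as the one in [6] bear on the whole conjugate functions rather than on two subdifferentials. In $\mathbb R^n$, Scott [14] obtains exact rules by restricting both functions to a suitable affine subspace, in the spirit of facial reduction [4]; the necessity of our Minkowski decomposition comes from a similar restriction. Our contribution lies in the existence statements, where all the sets are given in advance. To our knowledge they are new, also in finite dimensions.

## 1. Preliminaries

All spaces are real Banach spaces. We take $x_0=0$ and denote by $\Gamma(X)$ the set of closed proper convex functions on $X$ which vanish at $0$. The indicator function of a set $D$ is $\iota_D$ and the closed unit ball of $X$ is $B_X$. Let $\mathcal C(X^*)$ be the family of nonempty weak\* closed convex subsets of $X^*$. For $S\in\mathcal C(X^*)$, the support function and the barrier cone are

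$$h_S(x):=\sup\{\langle x^*,x\rangle: x^*\in S\},\qquad b(S):=\{x\in X: h_S(x)<\infty\}.$$

The dimension of a cone is that of its linear span. We use the following properties of relative interiors of finite dimensional convex cones $K,L$ containing $0$ ([12, Section 6]):

- $\operatorname{ri}K=\operatorname{ri}\operatorname{cl}K$ and $\operatorname{ri}K+\operatorname{cl}K\subset\operatorname{ri}K$;
- $\operatorname{ri}K$ meets $\operatorname{ri}L$ if and only if $K-L$ is a vector subspace;
- if $K\subset L$ and $K$ meets $\operatorname{ri}L$, then $\operatorname{ri}K\subset\operatorname{ri}L$.

**Proposition 1.1.** ([2], [11, Corollary 2.16]) *Let $f_1,f_2\in\Gamma(X)$, $g\in\Gamma(Y)$, and let $A:X\to Y$ be linear and continuous. Equality holds at $0$ in (0.1) if $\mathbb R_+\operatorname{dom}f_1-\mathbb R_+\operatorname{dom}f_2$ is a closed vector subspace. It holds in (0.2) if $\mathbb R_+\operatorname{dom}g-A(X)$ is a closed vector subspace.*

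**Lemma 1.2.** *If $f\in\Gamma(X)$ and $S:=\partial f(0)$ is nonempty, then*

$$\mathbb R_+\operatorname{dom}f\subset b(S)\subset\operatorname{cl}(\mathbb R_+\operatorname{dom}f).$$

**Proof.** The first inclusion follows from $f\ge h_S$. If $v\notin\operatorname{cl}(\mathbb R_+\operatorname{dom}f)$, some $u^*\in X^*$ is nonpositive on $\operatorname{dom}f$ and positive at $v$. Then $S+\mathbb R_+u^*\subset S$, so $h_S(v)=\infty$. □

In this situation $\partial_\infty f(0)$ is the normal cone to $\operatorname{dom}f$ at $0$ ([11, Proposition 2.10]), hence the polar cone of $b(S)$. So prescribing $S$ also prescribes the asymptotic subdifferential.

We say that a sequence $(v_n)$ in $b(S)$ *determines* $S$ if

$$S=\{x^*\in X^*:\ \langle x^*,v_n\rangle\le h_S(v_n)\ \ \forall n\}.$$

This property is kept when the terms are multiplied by positive numbers. For such a sequence and any $\varphi\in\Gamma(X)$,

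$$\varphi\ge h_S\ \text{ and }\ \varphi(v_n)\le h_S(v_n)\ \ \forall n\quad\Longrightarrow\quad\partial\varphi(0)=S.\tag{1.1}$$

The next lemma combines two old devices. One is the use of dense linearly independent sequences to build convex sets (see [10]). The other is the passage from linear independence to independence for series (compare [7]).

**Lemma 1.3.** *Let $X$ be separable.*

a) *Given $S\in\mathcal C(X^*)$ and $e\in b(S)$, some sequence in $b(S)+(0,\infty)e$ determines $S$.*

b) *Let $W\subset X$ be nonempty, closed, convex and symmetric, and let $R:=\mathbb R_+W$. Let $S_1,\dots,S_p\in\mathcal C(X^*)$ be such that no $b(S_j)$ is contained in the sum of $R$ and a finite dimensional subspace. Then each $S_j$ has a determining sequence $(v_{j,n})_n$ such that $\sum_{j,n}\|v_{j,n}\|<\infty$ and*

$$\sum_{j,n}s_{j,n}v_{j,n}\notin R\quad\text{for every nonzero bounded real family }(s_{j,n}).\tag{1.2}$$

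Observe that (1.2) is kept when the vectors are multiplied by numbers in $(0,1]$. We call this operation *shrinking*.

**Proof.** Take a sequence $(z_n,r_n)$ in the epigraph of $h_S$ which has every point of this epigraph as a cluster point. Let $e_n\in b(S)$ and $\delta_n>0$ satisfy $\delta_n(\|e_n\|+|h_S(e_n)|)\le1/n$, and set $v_n:=z_n+\delta_ne_n$. Then

$$\|v_n-z_n\|\le1/n,\qquad h_S(v_n)\le r_n+1/n.$$

If $\langle x^*,v_n\rangle\le h_S(v_n)$ for all $n$, passing to cluster points gives $x^*\le h_S$, that is $x^*\in S$. So $(v_n)$ determines $S$. The choice $e_n=e$ proves a).

For b), arrange the pairs $(j,n)$ in one sequence and make the preceding choices inductively. Let $G$ be the span of $R$ and of the vectors already chosen. We can take $e_{j,n}\in b(S_j)\setminus G$. The line $z_{j,n}+\mathbb Re_{j,n}$ meets $G$ at most once, so we can take $v_{j,n}\notin G$. This gives a sequence $(y_m)_{m\ge1}$ which is linearly independent modulo $R$.

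It remains to rescale. Once positive numbers $t_1,\dots,t_m$ are chosen, the compact set

$$H_m:=\Big\{\sum_{l\le m}s_lt_ly_l:\ 1/m\le\max_{l\le m}|s_l|\le1\Big\}$$

is at a distance $d_m>0$ from the closed set $mW$. Choose the $t_m$ inductively so that

$$t_m\|y_m\|\le2^{-m}\min(1,d_1,\dots,d_{m-1}).$$

Suppose $y:=\sum_ls_lt_ly_l\in R$ with $0<\sup_l|s_l|\le1$. For large $m$, $y$ lies in $mW$ and the $m$-th partial sum lies in $H_m$. Their distance is at most $2^{-m}d_m$, a contradiction. □

Let $(v_n,a_n)$ be a countable family tending to $0$ in $X\times\mathbb R$. Let $\Delta$ be the set of families $t=(t_n)$ with $t_n\ge0$ and $\sum t_n\le1$. The function *generated* by the pairs $(v_n,a_n)$ is

$$f(x):=\inf\Big\{\sum t_na_n:\ t\in\Delta,\ \sum t_nv_n=x\Big\}.\tag{1.3}$$

**Lemma 1.4.** *The function $f$ is closed, proper and convex, and the infimum in (1.3) is attained for $x\in\operatorname{dom}f$. If $S\in\mathcal C(X^*)$ and $a_n\ge h_S(v_n)$ for all $n$, then*

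$$\sum t_na_n\ge h_S\Big(\sum t_nv_n\Big)\qquad\forall t\in\Delta.\tag{1.4}$$

*If moreover $a_n=h_S(v_n)$ along a subfamily which determines $S$, then $f\in\Gamma(X)$ and $\partial f(0)=S$.*

**Proof.** The set $\Delta$ is compact for pointwise convergence. On it, the map $t\mapsto\sum t_n(v_n,a_n)$ is a uniform limit of continuous maps. Its image $Q$ is therefore compact and convex, the infimum is attained, and the epigraph of $f$ is the closed set $Q+(\{0\}\times\mathbb R_+)$.

Inequality (1.4) is obtained by applying each $x^*\in S$ to the series. It gives $f\ge h_S$, whence $f(0)=0$. Since $f(v_n)\le a_n$, the last assertion follows from (1.1). □

## 2. The main results

Composition gives the simplest answer: under the assumptions below, either the exact rule is forced, or only the obvious constraints remain.

**Theorem 2.1.** *Let $A:X\to Y$ be a continuous linear operator between separable Banach spaces, let $T\in\mathcal C(Y^*)$, and let $\pi:Y\to Y/A(X)$ be the algebraic quotient map. Suppose that $A(X)$ is closed or that $T$ is bounded.*

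a) *If $\pi(b(T))$ is a finite dimensional vector subspace, then $\partial(g\circ A)(0)=A^T(T)$ for every $g\in\Gamma(Y)$ with $\partial g(0)=T$.*

b) *Otherwise, the sets $\partial(g\circ A)(0)$, for $g\in\Gamma(Y)$ with $\partial g(0)=T$, are exactly the sets $S\in\mathcal C(X^*)$ such that*

$$A^T(T)\subset S\subset(\ker A)^\perp.$$

**Proof.** a) The range of $A$ is closed in both cases: if $T$ is bounded, then $b(T)=Y$, and an operator range of finite codimension is closed. So $\pi$ is continuous. By Lemma 1.2, the convex set $\pi(\mathbb R_+\operatorname{dom}g)$ is dense in the finite dimensional space $\pi(b(T))$, hence equal to it. Thus

$$\mathbb R_+\operatorname{dom}g-A(X)=\pi^{-1}(\pi(b(T)))$$

is a closed subspace, and Proposition 1.1 applies.

b) The inclusions are necessary, by (0.2) and because $g\circ A$ vanishes on $\ker A$. For the converse we first find a sequence $(v_n)\to0$ which determines $T$ and satisfies

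$$\sum s_nv_n\notin A(X)\qquad\forall s\in\Delta\setminus\{0\}.\tag{2.1}$$

Suppose $P:=\pi(b(T))$ is finite dimensional. It is not a subspace, so $0\notin\operatorname{ri}P$. Moreover $T$ is unbounded, so $A(X)$ is closed. Apply Lemma 1.3 a) with $\pi(e)\in\operatorname{ri}P$ and rescale so that $(v_n)\to0$. For $s\in\Delta\setminus\{0\}$ we get $\pi(\sum s_nv_n)\in\operatorname{ri}P+\operatorname{cl}P\subset\operatorname{ri}P$, which proves (2.1).

Suppose $P$ is infinite dimensional. Set $W:=\operatorname{cl}A(B_X)$ and $R:=\mathbb R_+W\supset A(X)$. By Lemma 1.3 b), it suffices to show that $b(T)\not\subset R+F$ for every finite dimensional subspace $F$. This is clear if $A(X)$ is closed, since then $R=A(X)$. If $T$ is bounded and $R+F=Y$, Baire's theorem shows that the closed set $W+B_F$ is a neighborhood of $0$. It is the closure of $A(B_X)+B_F$. As in the proof of the open mapping theorem, it follows that $A(X)+F=Y$, which is impossible.

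Now let $(w_n)$ determine $S$. After shrinking we may assume that $(v_n,h_T(v_n))$ and $(w_n,h_S(w_n))$ tend to $0$. Let $g$ be generated by all the pairs

$$(v_n,h_T(v_n)),\qquad(Aw_n,h_S(w_n)).$$

Since $h_S\ge h_T\circ A$, Lemma 1.4 gives $g\in\Gamma(Y)$ and $\partial g(0)=T$. If $g(Ax)$ is finite, (2.1) shows that an optimal representation of $Ax$ involves none of the $v_n$. So $Ax=Aw$ for some $w=\sum t_nw_n$ with

$$g(Ax)=\sum t_nh_S(w_n)\ge h_S(w)=h_S(x).$$

The last equality holds because $S\subset(\ker A)^\perp$. As $g(Aw_n)\le h_S(w_n)$, (1.1) yields $\partial(g\circ A)(0)=S$. □

For sums, the diagonal map does not reduce the problem to Theorem 2.1, because the function constructed there need not have separated variables. In fact new constraints appear.

Below, $I$ and $J$ range over the nonempty subsets of $[k]:=\{1,\dots,k\}$. We write $1_I$ for the characteristic vector of $I$, and

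$$f_I:=\sum_{i\in I}f_i,\qquad a(I):=\sum_{i\in I}a_i,\qquad h_I:=h_{S_I}.$$

**Definition 2.2.** A family $(S_I)$ in $\mathcal C(X^*)$ is *attained* if there are $f_1,\dots,f_k\in\Gamma(X)$ such that $\partial f_I(0)=S_I$ for all $I$. It is *totally balanced* if, for all $I$,

$$\sum_J\lambda_JS_J\subset S_I\quad\text{whenever }\lambda_J\ge0\text{ and }\sum_J\lambda_J1_J=1_I.$$

An attained family is totally balanced, since for such coefficients $f_I=\sum_{\lambda_J>0}\lambda_Jf_J$. For $k=2$ the condition reduces to (0.1). The terminology comes from game theory. The next lemma is the Bondareva–Shapley theorem [3], [15] applied to the game $J\mapsto h_J(x)$; see also [9].

**Lemma 2.3.** *Let $(S_I)$ be totally balanced. Then $b(S_I)\subset b(S_J)$ for $J\subset I$. For each $x\in b(S_I)$ there is $a\in\mathbb R^I$ such that $a(J)\ge h_J(x)$ for all $J\subset I$, with equality for $J=I$.*

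**Proof.** The first assertion follows from $S_J+S_{I\setminus J}\subset S_I$ for $J\ne I$. Consider the linear program which minimizes $a(I)$ under the constraints $a(J)\ge h_J(x)$, $J\subset I$. Its dual maximizes $\sum\lambda_Jh_J(x)$ under the constraints $\lambda_J\ge0$, $\sum\lambda_J1_J=1_I$. By assumption the dual value is $h_I(x)$. So the primal program has a solution with that value. □

**Theorem 2.4.** *Let $X$ be separable and let $(S_I)$ be a family in $\mathcal C(X^*)$ such that $b(S_{[k]})$ is infinite dimensional. Then $(S_I)$ is attained if and only if it is totally balanced.*

**Proof.** Let the family be totally balanced. By Lemma 2.3 all the cones $b(S_I)$ are infinite dimensional. Lemma 1.3 b), with $W=\{0\}$, gives sequences $(v_{I,n})_n$ which determine the sets $S_I$ and satisfy (1.2). Let $a^{I,n}\in\mathbb R^I$ be associated with $v_{I,n}$ by Lemma 2.3. Shrinking both by the same factor, we may assume that they tend to $0$.

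Let $f_i$ be generated by the pairs $(v_{I,n},a_i^{I,n})$ with $i\in I$. By Lemma 1.4, $f_i\in\Gamma(X)$. Given $x\in\operatorname{dom}f_J$, each $f_i$ with $i\in J$ provides a representation of $x$ as a series in the $v_{I,n}$. By (1.2) these representations coincide. Their common coefficients $t_{I,n}$ therefore vanish unless $I\supset J$. By (1.4),

$$f_J(x)=\sum_{I\supset J}\sum_nt_{I,n}\,a^{I,n}(J)\ge h_J(x).$$

Also $f_J(v_{J,n})\le a^{J,n}(J)=h_J(v_{J,n})$. So $\partial f_J(0)=S_J$ by (1.1). □

For two functions we can remove the assumption on the dimension. We write the family as a triple $(S_1,S_2,S)$.

**Theorem 2.5.** *Let $X$ be separable, possibly finite dimensional. Let $S_1,S_2,S\in\mathcal C(X^*)$ satisfy $S_1+S_2\subset S$, and let $K_1,K_2,K$ be their barrier cones.*

a) *If $K$ is infinite dimensional, the triple is attained.*

b) *If $K_1,K_2$ are finite dimensional and $\operatorname{ri}K_1\cap\operatorname{ri}K_2\neq\emptyset$, the triple is attained if and only if $S=S_1+S_2$.*

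c) *In the remaining cases, call an index $i$ fixed if $K_i$ is finite dimensional and $K$ meets $\operatorname{ri}K_i$. The triple is attained if and only if there are $T_1,T_2\in\mathcal C(X^*)$ such that*

$$S=T_1+T_2,\qquad T_i\supset S_i\ \ (i=1,2),\qquad T_i=S_i\ \text{ if $i$ is fixed.}\tag{2.2}$$

*At most one index is fixed.*

**Proof.** Note that $K\subset K_1\cap K_2$. Assertion a) is the case $k=2$ of Theorem 2.4.

In case b), let $f_i\in\Gamma(X)$ satisfy $\partial f_i(0)=S_i$. By Lemma 1.2, $\operatorname{ri}(\mathbb R_+\operatorname{dom}f_i)=\operatorname{ri}K_i$. So Proposition 1.1 gives $\partial(f_1+f_2)(0)=S_1+S_2$. Such functions exist, for instance $f_i=h_{S_i}$.

In case c), the cone $K$ is finite dimensional. If $i$ is fixed, then $\operatorname{ri}K\subset\operatorname{ri}K_i$. Since we are not in case b), this cannot hold for both indices.

Suppose the triple is attained by $f_1,f_2$. Set $g_i:=f_i+\iota_{\operatorname{cl}K}$ and $D:=\operatorname{dom}(f_1+f_2)$. By Lemma 1.2, $\operatorname{cl}(\mathbb R_+D)=\operatorname{cl}K$. Hence

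$$f_1+f_2=g_1+g_2,\qquad\operatorname{ri}(\mathbb R_+\operatorname{dom}g_i)=\operatorname{ri}K,\qquad\partial g_i(0)\supset S_i.$$

Proposition 1.1 gives $S=\partial g_1(0)+\partial g_2(0)$, which proves (2.2) when no index is fixed. If, say, $2$ is fixed, then $\operatorname{ri}K\subset\operatorname{ri}(\mathbb R_+\operatorname{dom}f_2)$. The same proposition applied to $f_1+f_2=g_1+f_2$ gives $S=\partial g_1(0)+S_2$.

Conversely, assume (2.2). Let $F$ be the span of $K$ and of those $K_i$ which are finite dimensional. Let $(w_n)$ determine $S$. Choose sequences $(v_{i,n})_n$ determining $S_i$ as follows:

- if $K_i$ is finite dimensional, take them in $\operatorname{ri}K_i$, by Lemma 1.3 a);
- for the other indices, if any, apply Lemma 1.3 b) to them jointly, with $W=F$.

The numbers $h_{T_i}(w_n)$ are finite, since $h_{T_1}+h_{T_2}=h_S$. After shrinking, we may define $f_i$ as the function generated by the pairs

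$$(v_{i,n},h_{S_i}(v_{i,n})),\qquad(w_n,h_{T_i}(w_n)).$$

Lemma 1.4 gives $f_i\in\Gamma(X)$ and $\partial f_i(0)=S_i$. Moreover $(f_1+f_2)(w_n)\le h_S(w_n)$. By (1.1), it remains to prove that

$$f_i(x)\ge h_{T_i}(x)\qquad\text{for }x\in\operatorname{dom}f_1\cap\operatorname{dom}f_2,\quad i=1,2.\tag{2.3}$$

Take optimal representations

$$x=\sum_ns_{i,n}v_{i,n}+\sum_nt_{i,n}w_n\qquad(i=1,2).$$

Subtracting them and using (1.2), we see that $s_i:=(s_{i,n})_n$ vanishes whenever $K_i$ is infinite dimensional. So there are two possibilities for each $i$:

- $s_i=0$. Then (1.4) shows that $x\in K$ and that (2.3) holds for $i$.
- $s_i\ne0$. Then $K_i$ is finite dimensional and $x\in\operatorname{ri}K_i+\operatorname{cl}K_i\subset\operatorname{ri}K_i$.

The second possibility cannot occur for both indices, since we are not in case b). If it occurs for $i$, the other index gives $x\in K$. So $i$ is fixed, and $f_i(x)\ge h_{S_i}(x)=h_{T_i}(x)$. This proves (2.3). □

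**Remark 2.6.** Condition (2.2) is a real restriction. In $\mathbb R^3$ take

$$S_1=\{0\}\times\{0\}\times\mathbb R_-,\qquad S_2=[-1,1]\times\{0\}\times\mathbb R,\qquad S=Q\times\mathbb R,$$

where $Q$ is the square $[-1,1]^2$ or the unit disc. We are in case c), with the index $2$ fixed. The square is attained, with $T_1=\{0\}\times[-1,1]\times\mathbb R$. The disc is not, since $(x_1^2+x_2^2)^{1/2}-|x_1|$ is not convex.

The restriction persists when no index is fixed. In $X=c_0$, let $S_1,S_2$ be the segments with support functions $|x_1+x_2|/2$ and $|x_1-x_2|/2$. By a), the triple is attained when $S$ is the unit ball of $\ell_1$. It is not attained for the larger set

$$S=\{x^*\in\ell_1:\ |x_1^*|+|x_2^*|+|x_3^*|\le1\}.$$

Indeed, under (2.2) the convex functions $h_{T_1},h_{T_2}$ would have sum $1$ on the square with vertices $(\pm1,\pm1,1,0,0,\dots)$. Both would then be affine on this square. Each is at least $1$ at two opposite vertices, hence at the center, a contradiction.

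We can now say which qualification conditions can be read from the two subdifferentials.

**Corollary 2.7.** *Let $X$ be separable and let $S_1,S_2\in\mathcal C(X^*)$. Equality holds at $0$ in (0.1) for all $f_i\in\Gamma(X)$ with $\partial f_i(0)=S_i$ if and only if $S_1+S_2=X^*$, or*

$$b(S_1),\ b(S_2)\text{ are finite dimensional and their relative interiors meet.}\tag{2.4}$$

*If (2.4) fails, there are such functions whose domains meet only at $0$.*

**Proof.** The first condition is obviously sufficient, and (2.4) is sufficient by Theorem 2.5 b). If (2.4) fails, the triple $(S_1,S_2,X^*)$ falls under case c). We satisfy (2.2) by taking $T_i=X^*$ for an index which is not fixed, and $T_j=S_j$ for the other one. Since $b(X^*)=\{0\}$, Lemma 1.2 gives $\operatorname{dom}(f_1+f_2)=\{0\}$. □

**Remark 2.8.** By polarity, (2.4) says that each $\partial_\infty f_i(0)$ contains a weak\* closed subspace of finite codimension, and that the left-hand side of (0.3) is a vector subspace. In finite dimensions this is the classical relative interior condition [12, Theorem 23.8]. Now suppose that $X$ is separable, that both subdifferentials are nonempty, and that one of the domains is infinite dimensional. Then, apart from the trivial case $S_1+S_2=X^*$, no condition on the sets $\partial f_i(0)$ and $\partial_\infty f_i(0)$ can replace the compactness assumption of [11, Corollary 2.14].

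Determining sequences need not exist in a nonseparable space. For bounded sets they can be replaced by $k$ discontinuous linear forms, and the resulting theorem has a converse. We use the theorem of Saxon and Wilansky [13]: a Banach space has an infinite dimensional separable quotient if and only if it has a dense subspace which is not barrelled.

**Theorem 2.9.** *For a Banach space $X\ne\{0\}$ the following assertions are equivalent.*

a) *$X$ has an infinite dimensional separable quotient.*

b) *For every $k$, every totally balanced family $(S_I)$ of bounded sets in $\mathcal C(X^*)$ is attained.*

c) *There are $f_1,f_2\in\Gamma(X)$ such that $\partial(f_1+f_2)(0)$ is bounded and differs from $\partial f_1(0)+\partial f_2(0)$.*

*When they hold, the functions in* b) *can be chosen with a common closed domain on which they are continuous and affine.*

**Proof.** a) ⇒ b). Let $q:X\to Z$ be a quotient map onto an infinite dimensional separable space. By Markushevich's theorem, $Z$ has a biorthogonal system $(z_{i,n},z_{i,n}^*)$, indexed by $i\in[k]$ and $n\ge1$, whose vectors span a dense subspace. The inverse image $V$ of this subspace is dense in $X$, since $q$ is open.

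Lift $z_{i,n}$ to $e_{i,n}\in V$ and set $u_{i,n}^*:=z_{i,n}^*\circ q$. Rescaling the system, we may assume $\|e_{i,n}\|\le1/n$. Define

$$C:=\{x\in X:\ |\langle u_{i,n}^*,x\rangle|\le2^{-n}\ \ \forall i,n\},\qquad\ell_i(x):=\sum_n\langle u_{i,n}^*,x\rangle\quad(x\in\mathbb R_+C).$$

The set $C$ is closed, convex and symmetric, and $V\subset\mathbb R_+C$. The map $\ell:=(\ell_1,\dots,\ell_k)$ is linear. Its restriction to $C$ is continuous, by uniform convergence.

Nevertheless the graph $G$ of $\ell|_V$ is dense in $X\times\mathbb R^k$. Indeed, for $x\in V$ and $a\in\mathbb R^k$, the points

$$x_n:=x+\sum_i(a_i-\ell_i(x))\,e_{i,n}$$

belong to $V$, tend to $x$, and satisfy $\ell(x_n)=a$.

Consider the closed convex cone

$$E:=\{(x,a)\in X\times\mathbb R^k:\ a(J)\ge h_J(x)\ \ \forall J\}.$$

The functions $h_J$ are continuous, so $(0,1_{[k]})$ is interior to $E$. Thus $E$ is the closure of its interior, and $G\cap E$ is dense in $E$. Completing the vector of Lemma 2.3 by large coordinates outside $I$, we obtain

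$$\min\{a(I):\ (x,a)\in E\}=h_I(x)\qquad\forall x\in X.\tag{2.5}$$

The set $D:=\{x\in C:(x,\ell(x))\in E\}$ is closed, convex and contains $0$. Let $f_i$ equal $\ell_i$ on $D$ and $+\infty$ elsewhere. Then $f_i\in\Gamma(X)$, and $x^*\in\partial f_I(0)$ means that

$$\langle x^*,x\rangle\le a(I)\tag{2.6}$$

for all $x\in D$ and $a=\ell(x)$. These pairs belong to $E$, and every point of $G\cap E$ is a positive multiple of one of them. By homogeneity and density, $x^*\in\partial f_I(0)$ if and only if (2.6) holds on the whole of $E$. By (2.5), this means $x^*\le h_I$, that is $x^*\in S_I$. This proves b) and the last assertion.

b) ⇒ c). Take the triple $(\{0\},\{0\},B_{X^*})$.

c) ⇒ a). The set $\partial(f_1+f_2)(0)$ is bounded, and it is nonempty because (0.1) is strict. By Lemma 1.2, the cone $\mathbb R_+\operatorname{dom}(f_1+f_2)$ is dense. It is also generated by the bounded closed convex set

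$$U:=\{x\in B_X:\ f_1(x)\le1,\ f_2(x)\le1\}.$$

Hence $W:=\operatorname{cl}(U-U)$ is a barrel in the dense subspace $\mathbb R_+W$.

Suppose this subspace is barrelled. Since $W$ is closed in $X$, it contains $rB_X$ for some $r>0$. By successive approximations, each $x$ with $\|x\|\le r/2$ can be written

$$x=\sum_{n\ge1}2^{-n}(u_n-u_n'),\qquad u_n,u_n'\in U,$$

and so belongs to $U-U$. Thus $\mathbb R_+\operatorname{dom}f_1-\mathbb R_+\operatorname{dom}f_2=X$, and Proposition 1.1 contradicts c). So $\mathbb R_+W$ is not barrelled, and a) follows from [13]. □

Assertion a) holds in every infinite dimensional separable space and in every infinite dimensional dual space [1]. In such spaces, for instance, the family given for $k=3$ by

$$S_{\{i\}}=\{0\},\qquad S_{\{i,j\}}=B_{X^*}\ \ (i\ne j),\qquad S_{[3]}=rB_{X^*}\ \ (r\ge0)$$

is attained exactly when $r\ge3/2$.

Finally we return to the limiting formula of [11, Theorem 2.3], written for $k$ terms. In general none of the points can be kept at $x_0$, even when the exact rule holds for every proper subfamily.

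**Corollary 2.10.** *Suppose $X$ has an infinite dimensional separable quotient. Let $k\ge2$ and let $S$ be a weak\* compact convex set containing $0$. There are $f_1,\dots,f_k\in\Gamma(X)$ such that*

$$\partial_\infty f_i(0)=\{0\}\ \ \forall i,\qquad\partial f_I(0)=\{0\}\ \ \forall I\ne[k],\qquad\partial f_{[k]}(0)=S.$$

*Suppose a nonzero $x^*\in S$ is the weak\* limit of a net $(\sum_ix_{i,n}^*)_n$ with*

$$x_{i,n}^*\in\partial f_i(x_{i,n}),\qquad x_{i,n}\to0,\qquad f_i(x_{i,n})\to0,\qquad\langle x_{i,n}^*,x_{i,n}\rangle\to0.$$

*Then $\|\sum_{i\in I}x_{i,n}^*\|\to\infty$ for every nonempty $I\ne[k]$. In particular, eventually all the $x_{i,n}$ are nonzero.*

**Proof.** The prescribed family is totally balanced because $\lambda S\subset S$ for $\lambda\in[0,1]$. So Theorem 2.9 provides the functions, and their asymptotic subdifferentials are $\{0\}$ by the remark following Lemma 1.2.

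Passing to the limit in the subgradient inequalities shows that every weak\* cluster point of $(\sum_{i\in J}x_{i,n}^*)_n$ belongs to $\partial f_J(0)$. Suppose the partial sum over some $I\ne[k]$ has a bounded subnet. Along a further subnet it converges weak\*, necessarily to $0$. The complementary sum then converges to $x^*$. Hence $x^*\in\partial f_{[k]\setminus I}(0)=\{0\}$, a contradiction. □

**Remark 2.11.** The following cases are not classified here: empty subdifferentials; unbounded sets in nonseparable spaces; compositions outside the assumptions of Theorem 2.1; and sums of three or more terms for which $b(S_{[k]})$ is finite dimensional.
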